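# Dimension-free size control for bootstrap tests of several Gaussian mean vectors under covariance heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract**
This paper studies the parametric bootstrap for comparing $K$ high-dimensional mean vectors with unknown and unequal covariance matrices. For Gaussian samples of sizes at least $n$ and a level $\alpha<1/2$, we prove that the non-studentized maximum-type test has size at most $\alpha+C\{\log(Kn)/n\}^{1/2}/(1-2\alpha)$. The constant is absolute, and no condition is placed on the dimension or the covariance matrices. The same bound holds for every convex statistic after a small change in the divisor of the sample covariance matrices. With the usual divisors, equal sample sizes and $K/n\to\kappa$, we determine the limiting worst-case size over convex statistics, except at one critical value of $\kappa$. For fixed $K$, asymptotic size control extends to Gaussian scale mixtures with finite fourth moments. For Gaussian samples, normalized multipliers also give a studentized test of size at most $\alpha+1.2(n-1)^{-2/3}$ in every dimension. The main tool is an Ehrhard inequality for Gaussian measures with different covariance matrices.

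**Keywords** Multi-sample hypothesis · High dimension · Parametric bootstrap · Convex statistics · Ehrhard inequality

## 1 Introduction

In genomics and imaging, groups are compared on many more variables than there are subjects. The dependence among the variables is unknown and differs from group to group, so one wants a test whose level depends neither on this dependence nor on the dimension.

Let $X_{i1},\dots,X_{in_i}\in\mathbb R^p$, $i=1,\dots,K$, be independent samples with mean vectors $\mu_i$ and covariance matrices $\Sigma_i$. The hypothesis of interest is

$$H_0:\mu_1=\dots=\mu_K\quad\text{v.s.}\quad H_1:\mu_i\ne\mu_j\ \text{ for some } i\neq j. \tag{1}$$

Building on Chernozhukov et al. (2013) and Chang et al. (2017), Wu and Hu (2024) considered

$$T_{nsmax}=\max_{l,\,i<j}\frac{|\bar X_{il}-\bar X_{jl}|}{(1/n_i+1/n_j)^{1/2}},\qquad T_{smax}=\max_{l,\,i<j}\frac{|\bar X_{il}-\bar X_{jl}|}{(\hat\sigma^2_{il}/n_i+\hat\sigma^2_{jl}/n_j)^{1/2}},$$

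with critical values drawn from a Gaussian law having the sample covariance matrices. Under exponential moment conditions, they showed that the size tends to $\alpha$ if $\log p=o(n^{1/7})$, where $n=\min_i n_i$. In their simulations at level $0.05$, the size of the first test never exceeds $0.059$, while that of the second reaches $0.098$.

The growth condition in results of this type has been weakened considerably; see Deng and Zhang (2020), Chernozhukov et al. (2022) and the preprint arXiv:2612.11551. These results still require $\log p$ to be smaller than a fractional power of $n$. Lin et al. (2023) and Giessing and Fan (2023) use structural conditions instead, such as variance decay or small effective rank. All of these works prove that the bootstrap is consistent, which is false in unrestricted dimension.

The closest dimension-free result is due to Arlot et al. (2010). They obtained one-sample confidence regions for Gaussian or bounded symmetric data by adding remainder terms to a resampled threshold. For Gaussian data, exact tests can also be built from the transformation of Scheffé (1943) and random rotations (Langsrud 2005). Neither approach shows whether the unmodified bootstrap keeps its level.

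We show that for Gaussian data and non-studentized statistics it does so asymptotically, even where it is inconsistent. The argument has two parts.

1. In every dimension, the bootstrap law is close to the law of the statistic after the sampling error of each group has been multiplied by an independent random factor close to one.
2. Apart from a bias that can be computed, these factors cannot decrease the upper quantiles of a convex statistic by more than a negligible amount.

With one group, the second part follows from the inequality of Ehrhard (1983). With several groups the factors act on different blocks of coordinates, and we need an inequality that compares Gaussian measures with non-proportional covariance matrices. We obtain it by adapting the heat equation method of Borell (2003) and Barthe and Huet (2009).

Section 2 describes the tests, Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Appendix.

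**Notation.** We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$ and $z_\alpha=\Phi^{-1}(1-\alpha)$. A variable $\chi_\nu$ is the Euclidean norm of a standard normal vector in $\mathbb R^\nu$. The sample variance $\hat\sigma_{il}^2$ has divisor $n_i$. For $r\in\mathbb R^K$ and $x=(x_1,\dots,x_K)\in\mathbb R^{Kp}$, let $r\circ x=(r_1x_1,\dots,r_Kx_K)$. The letter $C$ denotes absolute constants. We assume $n\ge3$ and put

$$\varepsilon=\{\log(Kn)/n\}^{1/2}.$$

## 2 Methodology

Let $\bar X=(\bar X_1,\dots,\bar X_K)$, $\mu=(\mu_1,\dots,\mu_K)$ and $Z=\bar X-\mu$. For a function $f:\mathbb R^{Kp}\to\mathbb R$, put $F(t)=P\{f(Z)\le t\}$.

### 2.1 Parametric bootstrap test procedure

Choose divisors $d_i\in[n_i-2,n_i]$. Let $g_{ij}$ be independent standard normal multipliers, independent of the data, and put

$$W_i=(n_id_i)^{-1/2}\sum_{j=1}^{n_i}g_{ij}(X_{ij}-\bar X_i),\qquad W=(W_1,\dots,W_K).$$

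Given the data, the $W_i$ are independent $N(0,\hat\Sigma_i/n_i)$ vectors, where $\hat\Sigma_i$ is the sample covariance matrix with divisor $d_i$. Define

$$\hat F(t)=P\{f(W)\le t\mid\text{data}\},\qquad \hat c_\alpha=\inf\{t:\hat F(t)\ge1-\alpha\}.$$

We study the error probability

$$e_\alpha(f)=P\{f(\bar X-\mu)>\hat c_\alpha\}.$$

Call $f$ a *contrast statistic* if it is unchanged when one vector is added to all $K$ arguments. Then $e_\alpha(f)$ is the size of the test that rejects (1) when $f(\bar X)>\hat c_\alpha$. Taking $f(\bar X)=T_{nsmax}$ and $d_i=n_i$ gives the non-studentized test of Wu and Hu (2024). In that case $e_\alpha(f)$ is also the simultaneous non-coverage probability of the intervals for all differences $\mu_{il}-\mu_{jl}$.

Call $f$ *$k$-local* if it is a maximum of finitely many convex functions, each depending on at most $k$ of the groups. Thus $T_{nsmax}$ is $2$-local, and it remains so if the maximum over $l$ is replaced by any norm on $\mathbb R^p$.

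Besides the usual divisors $n_i$ and $n_i-1$, we use

$$d_i^\circ=(E\chi_{n_i-1})^2=n_i-3/2+O(1/n_i),$$

which lies in $[n_i-2,n_i-1]$.

### 2.2 Test procedures with normalized multipliers

Let $\vartheta_i$ be independent and uniform on the unit sphere of the hyperplane $\{v\in\mathbb R^{n_i}:\sum_jv_j=0\}$. Put

$$\tilde W_i=n_i^{-1/2}\sum_j\vartheta_{ij}X_{ij}.$$

Define $\tilde F$ and $\tilde c_\alpha$ as above, with $\tilde W$ in place of $W$. For $T_{smax}$, let $\tilde c_{s,\alpha}$ be the conditional $(1-\alpha)$-quantile of

$$\tilde T_s=\max_{l,\,i<j}\frac{|\tilde W_{il}-\tilde W_{jl}|}{\{(\hat\sigma_{il}^2-\tilde W_{il}^2)/n_i+(\hat\sigma_{jl}^2-\tilde W_{jl}^2)/n_j\}^{1/2}}.$$

## 3 Theoretical properties

We use one of two conditions. In both, $p$ is arbitrary and the $\Sigma_i$ are arbitrary positive semidefinite matrices.

**(A.1)** $X_{ij}\sim N(\mu_i,\Sigma_i)$, independently.

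**(A.2)** $X_{ij}=\mu_i+\xi_{ij}Y_{ij}$, where $Y_{ij}\sim N(0,\Sigma_i)$, $\xi_{ij}>0$, and all these variables are independent. For each $i$, the $\xi_{ij}$ have a fixed common law, and $\max_j\xi_{ij}^4/\sum_j\xi_{ij}^4\to0$ in probability as $n_i\to\infty$.

The last requirement holds if $E\xi_{i1}^4<\infty$. It also holds for the multivariate $t$ distribution with four degrees of freedom, for which $\max_j\xi_{ij}^4=O_p(n_i)$ and $n_i^{-1}\sum_j\xi_{ij}^4\to\infty$. Under (A.2), $\Sigma_i$ is a scatter matrix.

The first proposition identifies what the bootstrap estimates. Let $R_i=\chi_{n_i-1}/\sqrt{d_i}$ be independent of each other and of $Z$, and put

$$F^*(t)=P\{f(R\circ Z)\le t\}.$$

**Proposition 1** *Under (A.1), for every Borel function $f$, both $E\sup_t|\hat F(t)-F^*(t)|$ and $E\sup_t|\tilde F(t)-F(t)|$ are at most $[\pi/\{2(n-1)\}]^{1/2}$.*

**Remark 1** The laws $F^*$ and $F$ can be far apart. Take $K=2$, equal sample sizes, $\Sigma_i=I$ and $f(x)=|x_1-x_2|$. The relative spread of $F$ is of order $p^{-1/2}$, while that of $F^*$ is at least of order $n^{-1/2}$. If $p/n\to\infty$, the bootstrap is therefore inconsistent, and only a one-sided comparison is possible.

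For $a,a'>0$, let $\Psi_{a,a'}$ be the two-piece normal distribution function with density $2\phi(x/a)/(a+a')$ for $x<0$ and $2\phi(x/a')/(a+a')$ for $x\ge0$. The same distribution appears in the theory of the $G$-normal law (Peng and Zhou 2020).

**Proposition 2** *Let $N$ be standard normal in $\mathbb R^d$, and let $\sigma_1,\dots,\sigma_m$ be symmetric matrices with eigenvalues in $[\tau_0,\tau_1]\subset(0,\infty)$. Let $A_1,\dots,A_m$ be compact sets of positive volume, and let $\lambda_j>0$ with $\sum_j\lambda_j=1$. Put $\bar\sigma=\sum_j\lambda_j\sigma_j$ and $A=\sum_j\lambda_jA_j$. Then*

$$\Psi_{\tau_0,\tau_1}^{-1}\{P(\bar\sigma N\in A)\}\ \ge\ \sum_{j=1}^m\lambda_j\Psi_{\tau_1,\tau_0}^{-1}\{P(\sigma_jN\in A_j)\}.$$

For $\tau_0=\tau_1$ this is the Ehrhard–Borell inequality. We now state the results on the tests.

**Theorem 1** *Assume (A.1) and $0<\alpha<1/2$. For every $k$-local $f$ and all divisors $d_i\in[n_i-2,n_i]$,*

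$$e_\alpha(f)\le\alpha+\frac{Ck\varepsilon}{1-2\alpha}.$$

*In particular, the test based on $T_{nsmax}$ has asymptotic size at most $\alpha$ whenever $n\to\infty$ and $\log K=o(n)$, uniformly over $p$ and $\Sigma_1,\dots,\Sigma_K$.*

A general convex statistic can accumulate a bias from all the groups. This bias is measured by $b\ge0$, where

$$b^2=\sum_{i=1}^K\frac{(1-ER_i)^2}{\operatorname{Var}R_i}.$$

If $d_i=d_i^\circ$, then $b=0$. If $d_i=n_i-h$ with $h\in\{0,1\}$, then

$$b^2=\tfrac12(3/2-h)^2\{1+O(1/n)\}\sum_{i}n_i^{-1}. \tag{2}$$

**Theorem 2** *Assume (A.1), $0<\alpha<1/2$ and $b<z_\alpha$. For every convex $f$,*

$$e_\alpha(f)\le\bar\Phi\Big(\sqrt{z_\alpha^2-b^2}\Big)+\frac{C\varepsilon}{\bar\Phi(b)-\alpha}.$$

*In particular, with the divisors $d_i^\circ$, $e_\alpha(f)\le\alpha+C\varepsilon/(1-2\alpha)$.*

The leading term cannot be improved.

**Theorem 3** *Assume (A.1) and $0<\alpha<1/2$. Let $n_i=n\to\infty$, $K/n\to\kappa\in(0,\infty)$ and $d_i=n-h$ with $h\in\{0,1\}$. Put $b_\kappa=(3/2-h)\sqrt{\kappa/2}$. The supremum of $e_\alpha(f)$ over all dimensions, covariance matrices and convex contrast statistics converges to*

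$$\bar\Phi\Big(\sqrt{z_\alpha^2-b_\kappa^2}\Big)\ \text{ if } b_\kappa<z_\alpha,\qquad\text{and to } 1\ \text{ if } b_\kappa>z_\alpha .$$

For example, let $\alpha=0.05$ and use the divisor $n$. The limit is about $0.104$ at $\kappa=1$, and it equals $1$ for $\kappa>2.41$. With the divisor $n-1$, it equals $1$ for $\kappa>21.7$.

**Theorem 4** *Assume (A.2), let $K$ be fixed, and let $0<\alpha<1/2$. For all divisors $d_i\in[n_i-2,n_i]$,*

$$\limsup_{n\to\infty}\ \sup e_\alpha(f)\le\alpha,$$

*where the supremum is over all $p$, all $\Sigma_1,\dots,\Sigma_K$ and all convex $f$.*

The last theorem concerns the procedures of Section 2.2.

**Theorem 5** *Assume (A.1). Let $K$ and $p$ be arbitrary, $0<\alpha<1$ and $\nu=n-1$.*

*(i) For every Borel $f$, $P\{f(\bar X-\mu)>\tilde c_\alpha\}\le\alpha+1.2\,\nu^{-2/3}$. If all coordinate variances are positive, then also $P_{H_0}(T_{smax}>\tilde c_{s,\alpha})\le\alpha+1.2\,\nu^{-2/3}$.*

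*(ii) If $F$ is continuous, then $P\{f(\bar X-\mu)>\tilde c_\alpha\}\ge\alpha-\{\pi/(2\nu)\}^{1/2}$.*

*(iii) Let $0<\delta<\alpha$, and let $c_{\alpha-\delta}$ be the $(1-\alpha+\delta)$-quantile of $F$. For every $\mu$,*

$$P\{f(\bar X)>\tilde c_\alpha\}\ge(1-e^{-2\nu\delta^2})\,P\{f(\bar X)>c_{\alpha-\delta}\}.$$

The last probability in (iii) is the power of the level $\alpha-\delta$ test that uses $f$ and knows all the covariance matrices.

**Remark 2** Two examples show the limits of Theorem 1. In both, $K=2$ and $n_1=n_2=d_1=d_2=n$.

(a) *A distributional assumption is needed.* Let all entries be independent random signs, and let $f(x)=\max_l|x_{1l}-x_{2l}|$. For fixed $n$ and $p\to\infty$, every sign pattern eventually occurs. Then $f(\bar X)=2$ and $f(W)=n^{-1}\sum_{i,j}|g_{ij}-\bar g_i|$. For large $n$, the latter concentrates at $2\sqrt{2/\pi}<2$, so the size tends to $1$ as $p\to\infty$.

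(b) *The Gaussian calibration of $T_{smax}$ is not valid in every dimension.* Each of its bootstrap coordinates is the inner product of $(g_{ij})$ with a unit vector. The critical value is therefore at most a quantile of $\chi_{2n}$. For Gaussian data with $\Sigma_i=I$ and fixed $n$, however, $T_{smax}\to\infty$ as $p\to\infty$.

## 4 Conclusion and discussion

For Gaussian samples, and for Gaussian scale mixtures satisfying (A.2) with a fixed number of groups, no condition on the dimension is needed for asymptotic size control of the non-studentized bootstrap test. In the Gaussian case, high dimension can make the test conservative, and normalizing the multipliers removes this effect. For general convex statistics, what can make the test liberal is the number of groups. Theorems 2 and 3 give the exact extent of this effect, and the divisor $d_i^\circ$ removes it when $\log K=o(n)$.

The results have limits. By Remark 2, they do not extend to all bounded symmetric distributions. We have not optimized the constant $C$, and we do not know whether the rate $\varepsilon$ or the condition $\log K=o(n)$ is sharp. For the studentized test in Theorem 5, we prove only an upper bound on the size.

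## A. Appendix

We first recall three known results.

**Lemma 1** (Massart 1990) *If $G_\nu$ is the empirical distribution function of $\nu$ independent observations from $G$, then $P(\sup_t|G_\nu(t)-G(t)|>x)\le2e^{-2\nu x^2}$. Hence $E\sup_t|G_\nu(t)-G(t)|\le\{\pi/(2\nu)\}^{1/2}$.*

**Lemma 2** (Chatterjee 2009, Theorem 2.2) *Let $N$ be a standard normal vector and $h\in C^2$, with $Eh(N)^4<\infty$ and $s^2=\operatorname{Var}h(N)>0$. The total variation distance between $h(N)$ and the normal law with the same mean and variance is at most*

$$2\sqrt5\,s^{-2}\{E|\nabla h(N)|^4\}^{1/4}\{E\|\nabla^2h(N)\|_{op}^4\}^{1/4}.$$

**Lemma 3** (Funk–Hecke formula; see Klartag and Regev 2011) *For $h\in L^2(S^{m-1})$ with $m\ge3$, let $\mathcal Rh(\theta)$ be the average of $h$ over the unit vectors orthogonal to $\theta$. Then $\mathcal R$ fixes the constants and has norm $1/(m-1)$ on their orthogonal complement.*

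The next lemma is the main step. For $b\ge0$, define on $[0,1]$

$$H_b(x)=\Phi\Big(\sqrt{\{\Phi^{-1}(x)\}_+^2+b^2}\Big).$$

With $v=\Phi^{-1}(x)$, its derivative is $0$ for $v<0$ and $e^{-b^2/2}v/\sqrt{v^2+b^2}$ for $v>0$. Thus $H_b$ is nondecreasing, convex and $1$-Lipschitz, and $H_0(x)=\max(x,1/2)$.

**Lemma 4** *Let $Z_1,\dots,Z_K$ be independent centered Gaussian vectors, and let $f$ be convex. Let $R_1,\dots,R_K\ge0$ be any random variables independent of $Z$, and define $F$ and $F^*$ as before. Given $m_i\in\mathbb R$ and $s_i>0$, put $b^2=\sum_i(1-m_i)^2/s_i^2$. Let $\gamma$ be the supremum over $\beta\neq0$ of the Kolmogorov distance between $\sum_i\beta_i(R_i-m_i)$ and $N(0,\sum_i\beta_i^2s_i^2)$. For $0<\eta<1$, $Q=[1-\eta,1+\eta]^K$ and every $t$,*

$$F^*(t)\le H_b\{F(t)\}+\eta+\gamma+P(R\notin Q).$$

### A.1 Proof of Proposition 1

We use the averaging device of Hoeffding (1963). In group $i$, the centered multiplier vector $(g_{ij}-\bar g_i)_j$ has length distributed as $\chi_{n_i-1}$. Its direction is independent of its length and distributed as $\vartheta_i$. Hence we may write $W=R\circ\tilde W$, with $R$ independent of the data and of the $\vartheta_i$.

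Put $\nu=n-1$. Independently for each group, choose a uniformly distributed orthonormal system $\vartheta_i^{(1)},\dots,\vartheta_i^{(\nu)}$ in the hyperplane of Section 2.2. Let $\tilde W^{(1)},\dots,\tilde W^{(\nu)}$ be the resulting replicates, and let $R^{(1)},\dots,R^{(\nu)}$ be independent copies of $R$.

Given the orthonormal systems, (A.1) shows that the $\tilde W^{(m)}$ are independent copies of $Z$. The variables $f(R^{(m)}\circ\tilde W^{(m)})$ are therefore independent with distribution function $F^*$. Their empirical distribution function $G_\nu$ satisfies

$$\hat F(t)=E\{G_\nu(t)\mid\text{data}\}. \tag{3}$$

Jensen's inequality and Lemma 1 give the first bound. Replacing $R$ by $(1,\dots,1)$ gives the second. □

### A.2 Proof of Proposition 2

Write $\Psi_-=\Psi_{\tau_1,\tau_0}$ and $\Psi_+=\Psi_{\tau_0,\tau_1}$. Both functions are $C^2$ with positive derivative.

Fix $M,\delta>0$ and put $L=2M/\min_j\lambda_j$. Let $B^\delta$ denote the closed $\delta$-neighborhood of a set $B$. Choose continuous functions $w_j^0:\mathbb R^d\to[-L,M]$ equal to $M$ on $A_j$ and to $-L$ outside $A_j^\delta$. Choose a continuous $w^0:\mathbb R^d\to[-M,M]$ equal to $M$ on $A^\delta$ and to $-M$ outside $A^{2\delta}$. For $0\le t\le1$, define

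$$w_j(t,x)=\Psi_-^{-1}\big[E\Psi_-\{w_j^0(x+\sqrt t\,\sigma_jN)\}\big],\qquad w(t,x)=\Psi_+^{-1}\big[E\Psi_+\{w^0(x+\sqrt t\,\bar\sigma N)\}\big].$$

These functions are continuous. For $t>0$ they are $C^1$ in $t$ and $C^2$ in $x$, and the heat equation gives

$$2\partial_tw_j=\operatorname{tr}(\sigma_j\nabla^2w_j\,\sigma_j)+\frac{\Psi_-''}{\Psi_-'}(w_j)\,|\sigma_j\nabla w_j|^2 .$$

The ratio $\Psi_-''(y)/\Psi_-'(y)$ equals $-y/\tau_0^2$ for $y\ge0$ and $-y/\tau_1^2$ for $y<0$. Since $\tau_0|v|\le|\sigma_jv|\le\tau_1|v|$ for all $v$,

$$2\partial_tw_j\le\operatorname{tr}(\sigma_j\nabla^2w_j\,\sigma_j)-w_j|\nabla w_j|^2. \tag{4}$$

The eigenvalues of $\bar\sigma$ also lie in $[\tau_0,\tau_1]$. For $\Psi_+$ the two scales are interchanged, so

$$2\partial_tw\ge\operatorname{tr}(\bar\sigma\nabla^2w\,\bar\sigma)-w|\nabla w|^2. \tag{5}$$

For $x=(x_1,\dots,x_m)$, put

$$D(t,x)=w\Big(t,\sum_j\lambda_jx_j\Big)-\sum_j\lambda_jw_j(t,x_j).$$

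We claim that $D\ge0$. First take $t=0$. If $x_j\in A_j^\delta$ for all $j$, the first term equals $M$ and the subtracted sum is at most $M$. Otherwise that sum is at most $M-L\min_j\lambda_j=-M$. In both cases $D(0,x)\ge0$. Next, $w_j(t,x_j)\to-L$ uniformly in $t$ as $|x_j|\to\infty$. The same estimate therefore gives $\liminf_{|x|\to\infty}\inf_tD(t,x)\ge0$.

If the claim fails, then for some $\eta>0$ the function $D+\eta t$ attains a negative minimum at a point with $t>0$. At this point $D<0$ and $\partial_tD\le-\eta$. The first-order conditions show that $\nabla w$ and all the $\nabla w_j$ equal one vector $v$.

The second derivative of $D$ in the direction $(\sigma_1e,\dots,\sigma_me)$ is nonnegative for every $e\in\mathbb R^d$. Summing over an orthonormal basis gives

$$\operatorname{tr}(\bar\sigma\nabla^2w\,\bar\sigma)\ge\sum_j\lambda_j\operatorname{tr}(\sigma_j\nabla^2w_j\,\sigma_j).$$

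Together with (4) and (5), this yields $2\partial_tD\ge-|v|^2D\ge0$, a contradiction.

Thus $w(1,0)\ge\sum_j\lambda_jw_j(1,0)$. By construction,

$$\Psi_+\{w(1,0)\}\le P(\bar\sigma N\in A^{2\delta})+\Psi_+(-M),\qquad \Psi_-\{w_j(1,0)\}\ge\Psi_-(M)P(\sigma_jN\in A_j).$$

Letting $M\to\infty$ and $\delta\to0$ completes the proof. □

### A.3 Proof of Lemma 4

After a linear change of variables within each block, we may assume that $Z$ is standard normal. The set $A=\{f\le t\}$ is closed and convex. Put $u(r)=P(r\circ Z\in A)$, so that $u(\mathbf 1)=F(t)$ and $F^*(t)=Eu(R)$.

If $F(t)=1$, there is nothing to prove. If $F(t)=0$, then $u=0$ on $Q$ and the claim follows. Otherwise $u$ is continuous on $Q$ with values in $(0,1)$.

Take $\tau_0=1-\eta$ and $\tau_1=1+\eta$. Comparing the densities on each half-line gives

$$0\le\Psi_--\Phi\le\eta/2,\qquad 0\le\Phi-\Psi_+\le\eta/2. \tag{6}$$

Put $\omega(r)=\Psi_-^{-1}\{u(r)\}$ and $V=\Psi_+^{-1}\{F(t)\}$. Suppose that $r^{(j)}\in Q$ and $\sum_j\lambda_jr^{(j)}=\mathbf 1$. Apply Proposition 2 with $\sigma_jx=r^{(j)}\circ x$ and with every $A_j$ equal to the intersection of $A$ with a large ball. Letting the radius grow gives

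$$\sum_j\lambda_j\omega(r^{(j)})\le V.$$

So the least concave majorant of $\omega$ on $Q$ is at most $V$ at the interior point $\mathbf 1$. A supergradient at that point provides $\beta\in\mathbb R^K$ with

$$\omega(r)\le V-\langle\beta,r-\mathbf 1\rangle\qquad\text{for all } r\in Q.$$

Let $N_0$ be an independent standard normal variable and $S^2=\sum_i\beta_i^2s_i^2$. By (6) and the definition of $\gamma$,

$$\begin{aligned}F^*(t)&\le P\{N_0+\langle\beta,R-\mathbf 1\rangle\le V\}+\eta/2+P(R\notin Q)\\&\le\Phi\Big(\frac{V+\sum_i\beta_i(1-m_i)}{\sqrt{1+S^2}}\Big)+\gamma+\eta/2+P(R\notin Q).\end{aligned}$$

Two applications of the Cauchy–Schwarz inequality give

$$V+\sum_i\beta_i(1-m_i)\le V_++bS\le\sqrt{V_+^2+b^2}\,\sqrt{1+S^2}.$$

The first term in the bound is therefore at most $H_b\{\Phi(V)\}$. By (6), $\Phi(V)\le F(t)+\eta/2$. The lemma follows because $H_b$ is nondecreasing and $1$-Lipschitz. □

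### A.4 Proof of Theorem 2

By enlarging $C$, we may assume that $\varepsilon$ is smaller than any given absolute constant. We apply Lemma 4 with $m_i=ER_i$ and $s_i^2=\operatorname{Var}R_i$.

We have $|ER_i-1|\le2/n$, and Gaussian concentration gives $P(|R_i-ER_i|>x)\le2e^{-d_ix^2/2}$. Hence, for $\eta=C_0\varepsilon<1$ with a suitable absolute constant $C_0$,

$$P(R\notin Q)\le2/n. \tag{7}$$

To bound $\gamma$, note that a nonzero linear combination of the $R_i$ is a multiple of $h(N)=\sum_ic_i|N_i|$. Here $\sum_ic_i^2=1$, and the $N_i$ are independent standard normal vectors of dimensions $n_i-1$. Then $|\nabla h|=1$, and

$$E\|\nabla^2h\|_{op}^4\le\sum_ic_i^4\,E|N_i|^{-4}\le C/n^2.$$

Since $\operatorname{Var}\chi_\nu\to1/2$ as $\nu\to\infty$, the variance of $h(N)$ is bounded below. Apply Lemma 2 with $|N_i|$ replaced by $(|N_i|^2+\delta)^{1/2}$, and let $\delta\to0$. This gives $\gamma\le Cn^{-1/2}$. Consequently,

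$$F^*(t)\le H_b\{F(t)\}+C\varepsilon\qquad\text{for all } t. \tag{8}$$

Put $\Delta=\sup_t|\hat F(t)-F^*(t)|$. Since $\hat F(\hat c_\alpha)\ge1-\alpha$, (8) gives

$$1-\alpha-H_b\{F(\hat c_\alpha)\}\le\Delta+C\varepsilon.$$

Let $\alpha_b=\bar\Phi(\sqrt{z_\alpha^2-b^2})$. Then $H_b(1-\alpha_b)=1-\alpha$ and $H_b(0)=\Phi(b)$. By convexity, for $0\le x\le1-\alpha_b$,

$$1-\alpha-H_b(x)\ge(1-\alpha_b-x)\{\bar\Phi(b)-\alpha\}.$$

It follows that

$$1-F(\hat c_\alpha)\le\alpha_b+\frac{\Delta+C\varepsilon}{\bar\Phi(b)-\alpha}. \tag{9}$$

Under (A.1), $\hat c_\alpha$ is independent of $\bar X$, so $e_\alpha(f)=E\{1-F(\hat c_\alpha)\}$. Take expectations in (9) and use Proposition 1. □

### A.5 Proof of Theorem 1

We may again assume that $\varepsilon$ is small. Let $R$ and $R^\circ$ be the factors for the divisors $d_i$ and $d_i^\circ$, with coordinate densities $q_i$ and $q_i^\circ$. Let $F^*$ and $F^\circ$ be the corresponding distribution functions. For $|r-1|\le\eta=C_0\varepsilon$,

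$$\log\frac{q_i(r)}{q_i^\circ(r)}=\frac{n_i-1}2\log\frac{d_i}{d_i^\circ}-\frac{(d_i-d_i^\circ)r^2}2=\frac{d_i-d_i^\circ}{2}(1-r^2)+O(1/n)=O(\varepsilon).$$

Couple each pair $(R_i,R_i^\circ)$ maximally, independently over $i$ and independently of $Z$. On the event $\{R^\circ\in Q\}$,

$$P(R_i\ne R_i^\circ\mid R^\circ,Z)=\{1-q_i(R_i^\circ)/q_i^\circ(R_i^\circ)\}_+\le C\varepsilon.$$

The next step is the usual argument for the sensitivity of Boolean formulas of bounded width (cf. Boppana 1997). Condition on $(R^\circ,Z)$, and suppose that $f(R^\circ\circ Z)>t$. Then one of the functions whose maximum is $f$ exceeds $t$, and it depends on at most $k$ groups. Unless $R$ and $R^\circ$ differ in one of these groups, $f(R\circ Z)>t$ as well. Using (7) for $R^\circ$, we obtain

$$F^*(t)\le F^\circ(t)+Ck\varepsilon.$$

Since $b=0$ for $R^\circ$, (8) now gives $F^*(t)\le H_0\{F(t)\}+Ck\varepsilon$. The argument leading to (9), with $b=0$ and with $k\varepsilon$ in place of $\varepsilon$, completes the proof. □

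### A.6 Proof of Theorem 3

The upper bound for $b_\kappa<z_\alpha$ follows from Theorem 2 and (2).

For the lower bound, fix $a>0$ and put $q=\lceil a^2n\rceil$ and $p=Kq$. Let $\Pi_i$ be the projection onto the $i$th block of $q$ coordinates. Take

$$\Sigma_i=n\Pi_i,\qquad f(x)=\sum_{i=1}^K|\Pi_i(x_i-x_{i+1})|,\qquad x_{K+1}=x_1.$$

This $f$ is a convex contrast statistic. Moreover, $f(Z)=\sum_iU_i$ and $f(R\circ Z)=\sum_iR_iU_i$, where the $U_i$ are independent copies of $\chi_q$.

We have $ER_i-1\sim-(3/2-h)/(2n)$, $\operatorname{Var}R_i\sim1/(2n)$, $EU_i\sim\sqrt q$ and $\operatorname{Var}U_i\to1/2$. Hence $\operatorname{Var}(R_iU_i)\to(1+a^2)/2$. The fourth central moments of $U_i$ and $R_iU_i$ are bounded. Lyapunov's theorem therefore gives

$$\frac{f(Z)-KEU_1}{\sqrt{K/2}}\Rightarrow N(0,1),\qquad\frac{f(R\circ Z)-KEU_1}{\sqrt{K/2}}\Rightarrow N(-ab_\kappa,\,1+a^2).$$

By Proposition 1, the correspondingly standardized $\hat c_\alpha$ converges in probability to $z_\alpha\sqrt{1+a^2}-ab_\kappa$. Thus

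$$e_\alpha(f)\to\bar\Phi\big(z_\alpha\sqrt{1+a^2}-ab_\kappa\big).$$

If $b_\kappa<z_\alpha$, take $a=b_\kappa/\sqrt{z_\alpha^2-b_\kappa^2}$. If $b_\kappa>z_\alpha$, let $a\to\infty$. □

### A.7 Proof of Theorem 4

Condition on the scales, and write $\xi_i=(\xi_{ij})_j$. Put

$$\theta_i=\xi_i/|\xi_i|,\qquad s_i^2=\tfrac12\sum_j\theta_{ij}^4,\qquad\rho=\max_{i,j}\theta_{ij}^4/(2s_i^2).$$

By (A.2), $\rho\to0$ in probability. It therefore suffices to show that the conditional error probability has upper limit at most $\alpha$ along every sequence of problems with deterministic scales and $\rho\to0$. Below, $F$ and $F^*$ refer to these conditional problems. Since $2s_i^2\le\max_j\theta_{ij}^2$, we have $1/n_i\le2s_i^2\le\max_j\theta_{ij}^2\le\rho$.

Let $G_i$ be the matrix with rows $|\xi_i|Y_{ij}'/n_i$, and let $\zeta_{ij}=(n_i/d_i)^{1/2}\theta_{ij}(g_{ij}-\bar g_i)$. Then $Z_i=G_i'\theta_i$ and $W_i=G_i'\zeta_i$. Hence $W$ has the law of $R\circ Z$, where now $R_i=|\zeta_i|$ is independent of $Z$. Expanding the square gives

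$$R_i^2=1+\sum_j\theta_{ij}^2(g_{ij}^2-1)+o_p(s_i).$$

As $\rho\to0$, the Lindeberg theorem gives $(R_i-1)/s_i\Rightarrow N(0,1)$.

Apply Lemma 4 with $m_i=1$. The quantity $\gamma$ is at most the sum of the $K$ marginal Kolmogorov distances, so it tends to zero. Also $P(R\notin Q)\to0$ for each fixed $\eta$. Therefore, uniformly in $t$,

$$F^*(t)\le\max\{F(t),1/2\}+o(1). \tag{10}$$

Next, let $\tilde\zeta$ be an independent copy of $\zeta$, and let $\rho_i$ be the cosine of the angle between $\zeta_i$ and $\tilde\zeta_i$. Since $E\langle\zeta_i,\tilde\zeta_i\rangle^2\le Cs_i^2$ and $|\zeta_i|\to1$ in probability, $\rho_i\to0$ in probability.

Given $(\zeta,\tilde\zeta)$, the two replicates are jointly Gaussian with correlation $\rho_i$ in block $i$. By the Hermite expansion, their maximal correlation is at most $\max_i|\rho_i|$. Thus, for every $t$,

$$E\hat F(t-)=F^*(t-),\qquad\operatorname{Var}\hat F(t-)\le\tfrac14E\max_i|\rho_i|\to0. \tag{11}$$

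Fix $0<\delta<1/2-\alpha$, and let $t_0$ be the $(1-\alpha-\delta)$-quantile of $F$. By (10), $F^*(t_0-)\le1-\alpha-\delta+o(1)$. The event $\hat c_\alpha<t_0$ implies $\hat F(t_0-)\ge1-\alpha$, so its probability tends to zero by (11). The error probability is therefore at most $1-F(t_0)+o(1)\le\alpha+\delta+o(1)$. Let $\delta\to0$. □

### A.8 Proof of Theorem 5

(i) Let $\mathcal E_i$ be the matrix with rows $(X_{ij}-\mu_i)'$. For $\theta=(\theta_1,\dots,\theta_K)\in\prod_iS^{n_i-1}$, put

$$y_i=n_i^{-1/2}\mathcal E_i'\theta_i,\qquad v_{il}=n_i^{-1}\sum_j\mathcal E_{ijl}^2-y_{il}^2 .$$

For the first test, let $\psi(\mathcal E,\theta)=f(y)$. For the second, let

$$\psi(\mathcal E,\theta)=\max_{l,\,i<j}\frac{|y_{il}-y_{jl}|}{(v_{il}/n_i+v_{jl}/n_j)^{1/2}}.$$

Let $\theta_i^0=n_i^{-1/2}(1,\dots,1)'$. Then $\psi(\mathcal E,\theta^0)$ equals $f(\bar X-\mu)$ for the first test, and it equals $T_{smax}$ under $H_0$ for the second.

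At $\theta=\vartheta$, we have $y=\tilde W$ and

$$v_{il}=\hat\sigma_{il}^2+(\bar X_{il}-\mu_{il})^2-\tilde W_{il}^2\ge\hat\sigma_{il}^2-\tilde W_{il}^2.$$

In both cases, the bootstrap statistic is thus at least $\psi(\mathcal E,\vartheta)$. It suffices to treat the test calibrated by the conditional law of $\psi(\mathcal E,\vartheta)$.

The law of each $\mathcal E_i$ is invariant under left multiplication by orthogonal matrices. We may therefore replace $\theta^0$ by a uniformly distributed $\theta$ independent of $\mathcal E$, and take each $\vartheta_i$ uniform among the unit vectors orthogonal to $\theta_i$.

Fix $\mathcal E$ and $0<\delta<1-\alpha$. Let $t$ be the $(1-\alpha-\delta)$-quantile of $\psi(\mathcal E,\theta)$, and let $h$ be the indicator of $\{\psi(\mathcal E,\cdot)<t\}$. The mean of $h$ is at most $1-\alpha-\delta$. A rejection implies that

$$\psi(\mathcal E,\theta)>t\qquad\text{or}\qquad(\mathcal R^{\otimes K}h)(\theta)\ge1-\alpha.$$

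By Lemma 3, $\mathcal R^{\otimes K}$ has norm at most $1/\nu$ on functions of mean zero. Hence $\mathcal R^{\otimes K}h$ has variance at most $1/(4\nu^2)$. Chebyshev's inequality bounds the rejection probability by

$$\alpha+\delta+1/(4\nu^2\delta^2).$$

This bound is trivial for $\delta\ge1-\alpha$. Taking $\delta=(2\nu^2)^{-1/3}$ proves (i).

(ii) By continuity, $F(\tilde c_\alpha)\le1-\alpha+\sup_t|\tilde F(t)-F(t)|$. Now use the independence of $\tilde c_\alpha$ and $\bar X$, together with Proposition 1.

(iii) Put $c=c_{\alpha-\delta}$. By the version of (3) for $\tilde F$, Jensen's inequality and Hoeffding's lemma,

$$Ee^{-\lambda\{\tilde F(c)-F(c)\}}\le e^{\lambda^2/(8\nu)}\qquad\text{for all }\lambda>0.$$

Since $F(c)\ge1-\alpha+\delta$, it follows that

$$P(\tilde c_\alpha>c)=P\{\tilde F(c)<1-\alpha\}\le e^{-2\nu\delta^2}.$$

The independence of $\tilde c_\alpha$ and $\bar X$ completes the proof. □
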